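\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\proofstart}{\noindent{\bf Proof\hspace{2em}}}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\GC}{\textup{GREEDY\_CHAINS}}
\newcommand{\SEP}{\textup{SEPARATE}}

\begin{document}

\title{Chains-into-Bins Processes with Unequal Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\em chains-into-bins process}, every object is a chain of balls that must occupy consecutive bins on a cycle, and it is offered $d$ random starting positions. Batu, Berenbrink and Cooper showed that the power of two choices holds for chains of equal length. We ask whether it survives when the lengths differ.

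We consider at most $m\le n$ chains of total length $O(n)$ in $n$ bins. For constant $d\ge2$, we determine the maximum load of the greedy rule in the worst case over the lengths. If the longest chains come first, it is $\ln\ln m/\ln d\pm O(1)$ in expectation, and even offline allocation does no better. If the shortest come first, it is $(1+o(1))\ln m/\ln\ln m$ with high probability, as with a single choice. If the order is random, it is
\[
\Big(\frac12+o(1)\Big)\frac{\ln m}{\ln\ln m}
\]
with high probability. The last two bounds are optimal among all online rules and hold for all $2\le d=o(\ln\ln m)$. Thus, in random order, the second choice halves the worst-case load, and further choices in this range gain nothing to first order. We also show that an online load of $o(\ln m/\ln\ln m)$ becomes achievable once $d/\ln\ln m\to\infty$. Finally, for constant $d\ge2$ and $K=o(\ln m/\ln\ln m)$ distinct lengths, we determine the optimal worst-case online load up to a factor $1+o(1)$.
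\end{abstract}

\section{Introduction}

Balls-into-bins processes model the assignment of tasks to resources without central control, and they are usually judged by the maximum load of a bin. If each of $n$ balls goes to one of $n$ bins chosen independently and uniformly at random (i.u.r.), the maximum load is $(1+o(1))\ln n/\ln\ln n$ with high probability (w.h.p.).\footnote{That is, with probability tending to $1$.} If each ball goes to the least loaded of $d\ge2$ i.u.r.\ bins, it falls to $\ln\ln n/\ln d+O(1)$~\cite{ABKU99}.

Batu, Berenbrink and Cooper~\cite{BBC12} extended this result to chains. A chain of length $\ell$ adds one ball to each of $\ell$ consecutive bins. It receives $d$ i.u.r.\ starting positions, and the greedy rule selects the one at which the fullest bin under the chain is least loaded. For $m$ chains of a common length $\ell$ with $m\ell=\Theta(n)$, the maximum load is at most $\ln\ln m/\ln d+O(1)$, w.h.p.

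In this paper we let the lengths differ, and keep the total length $O(n)$. The bound of~\cite{BBC12} does not depend on $\ell$. With one choice, too, mixing lengths leaves the worst-case load at $(1+o(1))\ln m/\ln\ln m$. One might therefore expect the doubly logarithmic bound to carry over. We show that it does not, and that the answer depends on the order of arrival. For constant $d\ge2$, the worst case over the lengths is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Order & Maximum load of the greedy rule & Matching lower bound for\\ \hline
longest first & $\ln\ln m/\ln d\pm O(1)$ in expectation & all offline allocations\\
random & $(\frac12+o(1))\ln m/\ln\ln m$, w.h.p. & all online rules\\
shortest first & $(1+o(1))\ln m/\ln\ln m$, w.h.p. & all online rules
\end{tabular}
\end{center}

The middle line is our main result. Its constant does not depend on $d$, and it is attained by independent lengths from a power law. We also describe the transition from one length to many. For instance, with a constant number $K$ of lengths, the optimal worst-case online load is $(K+o(1))\ln\ln m/\ln d$.

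\paragraph{The factor one half.}
Informally, short chains create peaks that a much longer chain cannot avoid, because all of its positions contain one. Suppose that there are $k$ lengths, each carrying a $1/k$ fraction of the balls, and that they arrive in increasing order. If successive lengths differ by a factor somewhat larger than $k$, each length adds one to the peaks left by the previous one. This can go on until $k^k\approx m$. In random order, only a $1/k$ fraction of the chains of each length arrives at the right time. The factor must then be about $k^2$, which gives $k^{2k}\approx m$. Our upper bound shows that no mixture of lengths does substantially more harm to the greedy rule.

\paragraph{Applications.}
The applications proposed in~\cite{BBC12} include data items spread over neighbouring disks, tasks on a reconfigurable chip, and jobs that last for several time steps. Lengths vary in all of these. Our results show that a batch of such objects should be placed in order of decreasing length whenever possible. The power law in Corollary~\ref{pareto} has the $1/x$ tail that Harchol-Balter and Downey~\cite{HD97} observed for process lifetimes.

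\subsection{Related Work}

Azar et al.~\cite{ABKU99} analysed the $d$-choice process for balls by layered induction, and proved a matching lower bound for online rules. V\"ocking~\cite{Voc03} showed that non-uniform choices with asymmetric tie-breaking improve the dependence on $d$.

Two papers are closest to ours. Batu et al.~\cite{BBC12} treat several choices and one length. Sanders and V\"ocking~\cite{SV03} treat one choice and arbitrary lengths, and give nearly exact tail bounds for the maximum overlap of random arcs on a circle. We know of no earlier analysis that allows both several choices and several lengths.

Weighted balls are studied in~\cite{BFHM08,TW07,PTW15}, and the conclusion of~\cite{BBC12} asks how the maximum load depends on their order. A weighted ball occupies a single bin, so the effect described above does not arise there. The power of two choices is also known to weaken when the pair of choices is a random edge of a graph~\cite{KP06}. Bansal et al.~\cite{BPSS26} give a graph on which the greedy rule has load $\Omega(\ln n/\ln\ln n)$ while the offline optimum is $O(\ln\ln n)$. In their model a different online rule is always $O(\ln\ln n)$-competitive. In ours the choices are uniform and independent, and the gap between online and offline allocation applies to every rule.

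We borrow several techniques. Lemma~\ref{layers} adapts the layered induction of~\cite{ABKU99,BBC12}. Exponential potentials are a standard tool in this area (see~\cite{PTW15}). Our analysis of the random order uses one for each length scale, truncated from below by the potential of the previous scale. The online lower bounds combine the phase argument of~\cite{ABKU99} with the idea of forcing additional load at each of many scales, which is familiar from adversarial load balancing~\cite{ANR95}.

\section{Model and Results}\label{model}

There are $n$ bins, numbered modulo $n$. The first ball of a chain is its {\em header}. If the header of a chain of length $\ell$ is placed in bin $x$, the loads of bins $x,\ldots,x+\ell-1$ increase by one.

Fix a constant $\alpha\ge1$ and let $m\le n$. An {\em instance} consists of at most $m$ chains, with lengths in $\{1,\ldots,n\}$ that sum to at most $\alpha n$. Each chain has $d$ i.u.r.\ choices for its header, and an {\em allocation} selects one choice for every chain. The chains arrive in an order that is independent of their choices. An {\em online rule} learns the choices of a chain when it arrives, and must then place it irrevocably. The rule may be randomized, and it may know the instance and the order in advance.

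The rule $\GC[d]$ of~\cite{BBC12} selects the choice that minimizes the maximum load among the bins receiving a ball. Ties go to the choice sampled first.

We write
\[
\lambda=\ln m,\qquad \Lambda=\frac{\ln m}{\ln\ln m}.
\]
Asymptotic statements refer to $m\to\infty$ and are uniform in $n$ and in the instance. We assume throughout that $m$ is large. The instances in the lower bounds of Theorems~\ref{random}--\ref{many} exist for every $n\ge m$ and have total length at most $n$.

\begin{theorem}\label{random}
Let $2\le d=o(\ln\ln m)$, and let the chains arrive in uniformly random order.
\begin{enumerate}
\item[(1)] On every instance, the maximum load of $\GC[d]$ is at most $(\frac12+o(1))\Lambda$, w.h.p.
\item[(2)] There is an instance on which every online rule has maximum load at least $(\frac12-o(1))\Lambda$, w.h.p.
\end{enumerate}
\end{theorem}

The worst case occurs for a natural distribution of lengths.

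\begin{corollary}\label{pareto}
Let $m=\lfloor n/\ln n\rfloor$ chains have independent lengths with $\Pr(\ell\ge x)=1/x$ for $x=1,\ldots,n$, and let $2\le d=o(\ln\ln m)$. Then $\GC[d]$ has maximum load $(\frac12+o(1))\Lambda$, w.h.p., and every online rule has maximum load at least $(\frac12-o(1))\Lambda$, w.h.p.
\end{corollary}

The next two theorems treat the sorted orders. Part~(1) of Theorem~\ref{short} is the usual one-choice union bound, and is included for comparison.

\begin{theorem}\label{short}
Let $1\le d=o(\ln\ln m)$.
\begin{enumerate}
\item[(1)] On every instance, w.h.p., all allocations have maximum load at most $(1+o(1))\Lambda$.
\item[(2)] There is an instance on which every online rule has maximum load at least $(1-o(1))\Lambda$, w.h.p., if the chains arrive in order of non-decreasing length.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{long}
Let $d\ge2$ be constant. There is a constant $C=C(d,\alpha)$ such that the following hold.
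\begin{enumerate}
\item[(1)] Let the chains of any instance arrive in order of non-increasing length. For every $\tau\ge1$, the maximum load of $\GC[d]$ is at most $\ln\ln m/\ln d+\tau+C$ with probability at least $1-e^{-\tau}$.
\item[(2)] There is an instance on which, w.h.p., all allocations have maximum load at least $\ln\ln m/\ln d-C$.
\end{enumerate}
\end{theorem}

The hard instances use many different lengths. To state the dependence on their number, let $\SEP[d]$ be the online rule that runs one copy of $\GC[d]$ for each length. Each copy sees only the load of its own chains.

\begin{theorem}\label{few}
Let $d\ge2$ be constant and $1\le K=o(\Lambda)$.
\begin{enumerate}
\item[(1)] On every instance with at most $K$ distinct lengths, in any order, the maximum load of $\SEP[d]$ is at most $(1+o(1))K\log_d(\Lambda/K)$, w.h.p.
\item[(2)] There is an instance with $K$ distinct lengths on which every online rule has maximum load at least $(1-o(1))K\log_d(\Lambda/K)$, w.h.p., both in random order and in order of non-decreasing length.
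\end{enumerate}
\end{theorem}

Finally, $\ln\ln m$ is the threshold at which the number of choices starts to affect the order of magnitude of the load.

\begin{theorem}\label{many}
\mbox{}
\begin{enumerate}
\item[(1)] If $d/\ln\ln m\to\infty$, there is an online rule whose maximum load on every instance, in any order, is $o(\Lambda)$, w.h.p.
\item[(2)] If $d=O(\ln\ln m)$, there is an instance on which every online rule has maximum load $\Omega(\Lambda)$, w.h.p., in random order.
\end{enumerate}
\end{theorem}

The upper bounds of Theorems~\ref{random}--\ref{long} are proved in Section~\ref{greedy}, and those of Theorems~\ref{few} and~\ref{many} in Section~\ref{separate}. Section~\ref{lower} contains the lower bounds and the proof of Corollary~\ref{pareto}.

\section{Analysis of GREEDY\_CHAINS[$d$]}\label{greedy}

We use the following notation. The rounding of lengths is part of the analysis only, and does not change the process.

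\begin{itemize}
\item The {\em window} of length $L$ at $x$ is the set of bins $\{x,\ldots,x+L-1\}$. It is the whole cycle if $L\ge n$. A placed chain of length $\ell$ meets this window for at most $\ell+L-1$ values of $x$. Likewise, a fixed window is met from at most $\ell+L-1$ header positions.

\item Let $J=\lceil\log_2m\rceil$ and $L_j=2^j\lceil n/m\rceil$ for $0\le j\le J$. Thus $L_J\ge n$, and $m$ windows of length $L_0$ cover the cycle.

\item Chain $t$ has length $\ell_t$. Its {\em class} is the least $j$ with $\ell_t\le L_j$, and its {\em weight} is $\mu_t=L_j/n$ for this $j$. We have $1/m\le\mu_t\le\max\{2/m,\,2\ell_t/n\}$. Hence the total weight is at most $a=2\alpha+2$.

\item The {\em height} of a chain is the maximum load of its bins just after it is placed. Every bin of load greater than $h$ lies under a chain of height greater than $h$.

\item Let $B_h$ be the total weight of the chains of height greater than $h$.
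\end{itemize}

\begin{lemma}\label{crude}
Fix a window of length $L$, and a set of chains of total weight $\nu$ in which every weight is at least $L/n$. The probability that at least $h$ of these chains have a choice at which they would meet the window is at most
\[
\frac{(2d\nu)^h}{h!}\le e^{2d\nu y}y^{-h}\qquad\text{for every }y>0.
\]
\end{lemma}
\proofstart
Chain $t$ has such a choice with probability at most $2d\mu_t$, independently of the other chains. Take a union bound over all sets of $h$ chains. The displayed inequality follows from $x^h/h!\le e^x$ with $x=2d\nu y$.
\proofend

Theorem~\ref{short}(1) follows at once. Apply the lemma to $m$ windows of length $L_0$ that cover the cycle, with $y=\lambda/(\ln\lambda)^2$. The probability that some allocation reaches load $h$ is at most $m^{1+o(1)}y^{-h}$, and $\ln y=(1-o(1))\ln\lambda$.

\subsection{Proof of Theorem~\ref{random}(1)}

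We follow the maximum loads of the windows of all lengths $L_j$ simultaneously. For a chain that is at least as long as the windows, we ignore the benefit of its choices. For a shorter chain, we use that a large height requires two high windows. This gives a quadratic bound, which the truncation below turns into a linear one. The linear bounds can then be averaged over the order.

Let $z=\lambda/(\ln\lambda)^3$, let $\nu_j$ be the total weight of class $j$, and put
\[
\theta_j=\sqrt{2(1+z\nu_j)},\qquad \sigma_0=1,\qquad \sigma_{j+1}=\theta_j\sigma_j .
\]
Given the loads of the bins, let $W_j(x)$ be the maximum load in the window of length $L_j$ at $x$. Define recursively
\[
A_0=0,\qquad Z_j=\frac1n\sum_x\max\{z^{W_j(x)},A_j\},\qquad A_{j+1}=\theta_jZ_j .
\]
By induction on $j$, neither $A_j$ nor $Z_j$ decreases when a chain is added. Writing $v_+=\max\{v,0\}$, let
\[
u_j=\frac{Z_j-A_j}{\sigma_j}=\frac1{n\sigma_j}\sum_x\big(z^{W_j(x)}-A_j\big)_+,\qquad X_j=u_0+\cdots+u_j .
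\]
Since $A_{j+1}/\sigma_{j+1}=Z_j/\sigma_j$, we have
\begin{equation}\label{ZA}
Z_j=\sigma_jX_j,\qquad\text{and}\qquad A_j=\sigma_jX_{j-1}\ge\sigma_jX_i>0\quad\text{for }i<j .
\end{equation}
When all bins are empty, the vector $u=(u_0,\ldots,u_J)$ equals $u^{0}=(1,0,\ldots,0)$.

\begin{lemma}\label{step}
Start from arbitrary loads, and let $\GC[d]$, $d\ge2$, place a chain of class $i$ and weight $\mu$. The new vector $u'$ satisfies
\[
\E u_j'\le u_j+
\begin{cases}
2d\mu zX_j & \text{if } j\le i,\\[1mm]
\dfrac{\mu z^2}{2(1+z\nu_i)}X_i & \text{if } j>i.
\end{cases}
\]
\end{lemma}
\proofstart
As $A_j$ does not decrease, we obtain an upper bound on $u_j'$ by updating the values $W_j(x)$ and keeping the old $A_j$.

Let $j\le i$. The header lands in any given bin with probability at most $d/n$. So the window of length $L_j$ at $x$ is met with probability at most $2d\mu$. In that case $W_j(x)$ grows by at most one, and $(z^{W_j(x)}-A_j)_+$ grows by at most $z\cdot z^{W_j(x)}$. The expected increase of $u_j$ is therefore at most $2d\mu zZ_j/\sigma_j=2d\mu zX_j$.

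Now let $j>i$, and let $h$ be the height of the chain. The chain meets at most $2L_j$ windows of length $L_j$. In each of them the new maximum is at most $\max\{W_j(x),h\}$. Using $(v-A)_+\le v^2/(4A)$ for $A>0$, we get
\[
u_j'-u_j\le\frac{2L_j}{n\sigma_j}\,(z^h-A_j)_+\le\frac{L_j}{2n\sigma_jA_j}\,z^{2h}.
\]
Let $x_1,x_2$ be the first two choices of the chain. The greedy rule ensures that $h\le1+W_i(x_1)$ and $h\le1+W_i(x_2)$. Since $x_1$ and $x_2$ are independent and uniform,
\[
\E z^{2h}\le z^2\,\E z^{W_i(x_1)}\,\E z^{W_i(x_2)}\le z^2Z_i^2 .
\]
By~\eqref{ZA} and $L_j/n=2^{j-i}\mu$, it follows that
\[
\E u_j'-u_j\le\frac{\mu z^2}{2}\cdot\frac{2^{j-i}\sigma_i^2}{\sigma_j^2}\,X_i
=\frac{\mu z^2}{2}\,X_i\prod_{r=i}^{j-1}\frac1{1+z\nu_r}
\le\frac{\mu z^2}{2(1+z\nu_i)}X_i .
\]
\proofend

Number the chains of the instance $1,\ldots,N$. For chain $t$, Lemma~\ref{step} has the form $\E u'\le(I+T_t)u$. Here $T_t$ is a matrix with non-negative entries that does not depend on the loads, and inequalities are entrywise. Let $u^*$ be the final value of $u$. For a fixed order $\pi$, iteration gives
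\[
\E(u^*\mid\pi)\le(I+T_{\pi(N)})\cdots(I+T_{\pi(1)})\,u^0 .
\]
We expand the product and average over $\pi$. Any $k$ distinct chains appear in a prescribed relative order with probability $1/k!$. With $T=\sum_tT_t$, this yields
\begin{equation}\label{average}
\E u^*\le\sum_{k\ge0}\frac1{k!}\sum_{t_1,\ldots,t_k\text{ distinct}}T_{t_k}\cdots T_{t_1}u^0\le\sum_{k\ge0}\frac{T^k}{k!}\,u^0 .
\end{equation}
This is the only use of the random order.

Let $\varepsilon=1/\ln\lambda$, $\rho=1-\varepsilon$ and $\Phi(u)=\sum_j\rho^ju_j$. For any non-negative vector $u$ with partial sums $X_j$, we have $\sum_j\rho^jX_j\le\Phi(u)/\varepsilon$. Since $\nu_iz^2/(1+z\nu_i)\le z$,
\begin{align*}
\Phi(Tu)&=\sum_i\nu_i\Big(2dz\sum_{j\le i}\rho^jX_j+\frac{z^2X_i}{2(1+z\nu_i)}\sum_{j>i}\rho^j\Big)\\
&\le\Big(2daz+\frac z{2\varepsilon}\Big)\sum_j\rho^jX_j\le\kappa\,\Phi(u),
\qquad\text{where }\kappa=\frac{2daz}{\varepsilon}+\frac z{2\varepsilon^2}=O(\Lambda).
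\end{align*}
As $\Phi(u^0)=1$, inequality~\eqref{average} gives $\E\Phi(u^*)\le e^\kappa$.

Let $H$ be the final maximum load. A window of length $L_J$ is the whole cycle, so at the end $z^H\le Z_J=\sigma_JX_J\le\sigma_J\rho^{-J}\Phi(u^*)$. Moreover, $\sigma_J\le2^{J/2}e^{za/2}$ and $\rho^{-J}=e^{O(\Lambda)}$. Hence
\[
\E z^H\le\sqrt m\;e^{O(\Lambda)} .
\]
By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
\[
H\le\frac{\lambda/2+O(\Lambda)}{\ln z}=\Big(\frac12+o(1)\Big)\Lambda .
\]
\proofend

\subsection{Proof of Theorem~\ref{long}(1)}

We use layered induction on the weight of the high chains.

\begin{lemma}\label{layers}
Let $d\ge2$, and let $\GC[d]$ place chains of total weight $\nu\le a$ in order of non-increasing length. Let $0<\delta<1$, and let the integer $h_0$ satisfy $(2d\nu)^{h_0}/h_0!\le\delta^3/(64a^2)$. Then, with probability at least $1-\delta$,
\[
2B_{h_0+i}\le\delta^{d^i}\qquad\text{for all }i\ge0 .
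\]
\end{lemma}
\proofstart
Put $\gamma_i=\delta2^{-i}/(16a)$ and $\beta_i=\gamma_i\delta^{d^i}$, and let $\mathcal E_i$ be the event $2B_{h_0+i}\le\beta_i$.

If chain $t$ has height greater than $h_0$, the window of length $\ell_t$ at its first choice meets at least $h_0$ earlier chains. All earlier chains have weight at least $\ell_t/n$. Lemma~\ref{crude} therefore gives $\E B_{h_0}\le\delta^3/(64a)$. By Markov's inequality, $\Pr(\neg\mathcal E_0)\le\delta/2$.

Let $h=h_0+i$, and let $B$ be the weight of the chains of height greater than $h$ that precede chain $t$. These chains are at least as long as chain $t$, so they meet at most $2Bn$ windows of length $\ell_t$. Given the past, chain $t$ thus has height greater than $h+1$ with probability at most $(2B)^d$. On $\mathcal E_i$ we have $2B\le\beta_i$ for every $t$. Summing over the chains that arrive while $2B\le\beta_i$, we obtain $\E(B_{h+1}\mathbf 1_{\mathcal E_i})\le a\beta_i^d$. Hence
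\[
\Pr(\mathcal E_i\cap\neg\mathcal E_{i+1})\le\frac{2a\beta_i^d}{\beta_{i+1}}=\frac{2a\gamma_i^d}{\gamma_{i+1}}\le4a\gamma_i=\frac{\delta}{2^{i+2}} .
\]
These bounds sum to $\delta/2$.
\proofend

Take $\delta=e^{-\tau}$. By the inequality in Lemma~\ref{crude} with $y=e^3$, we may choose $h_0=\tau+O(1)$. For $i=\lceil\log_d\lambda\rceil$, Lemma~\ref{layers} gives $B_{h_0+i}<1/m$ with probability at least $1-e^{-\tau}$. Every chain has weight at least $1/m$, so in this case no height exceeds $h_0+i$.
\proofend

\section{Allocating Different Lengths Separately}\label{separate}

\subsection{Proof of Theorem~\ref{few}(1)}

Adding the maximum loads of the $K$ copies would give about $K\log_d\lambda$. We improve on this by using that the copies are independent.

Let $\omega_j$ be the total weight handled by copy $j$, for $j=1,\ldots,K$. Put $y=K\ln\lambda$ and
\[
h_j=\left\lceil\frac{2d\omega_jy+\ln(64a^2\lambda^3)}{\ln y}\right\rceil .
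\]
Lemma~\ref{layers} applies to copy $j$, with $\delta=1/\lambda$ and with $h_j$ in place of $h_0$. Let $\mathcal G_j$ be the event that its conclusion holds. All the $\mathcal G_j$ hold with probability at least $1-K/\lambda=1-o(1)$. Also,
\begin{equation}\label{base}
\sum_j(h_j+1)=O\Big(K+\frac{K\ln\lambda}{\ln y}\Big)=o\big(K\ln(\Lambda/K)\big).
\end{equation}
Indeed, if $K\ge\sqrt\Lambda$, the sum is $O(K)$ and $\Lambda/K\to\infty$. Otherwise, the sum is $o(K\ln\lambda)$ and $\ln(\Lambda/K)=\Omega(\ln\lambda)$.

Fix a window of length $L_0$. Let $Y_j$ be its maximum load in copy $j$, and let $\xi_j=(Y_j-h_j-1)_+$. In each copy, at most a $2B_h$ fraction of the windows of length $L_0$ contains a bin of load greater than $h$. The law of the copy and the event $\mathcal G_j$ are invariant under rotation of the cycle. Therefore $\Pr(\mathcal G_j\cap\{\xi_j\ge i\})\le\lambda^{-d^i}$ for $i\ge1$, and
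\[
\E\big(\mathbf 1_{\mathcal G_j}\lambda^{d^{\xi_j}/2}\big)\le\sqrt\lambda+\sum_{i\ge1}\lambda^{-d^i/2}\le\lambda .
\]
By independence and Markov's inequality, the probability that all the $\mathcal G_j$ hold and $\prod_j\lambda^{d^{\xi_j}/2}>m^2\lambda^K$ is at most $m^{-2}$. So, w.h.p., each of $m$ windows covering the cycle satisfies
\[
\sum_jd^{\xi_j}\le4\Lambda+2K\le6\Lambda .
\]
By convexity, $\sum_j\xi_j\le K\log_d(6\Lambda/K)$. The total load of a bin in the window is at most $\sum_jY_j\le\sum_j(h_j+1+\xi_j)$, and~\eqref{base} completes the proof.
\proofend

\subsection{Proof of Theorem~\ref{many}(1)}

Choose an integer $r\to\infty$ such that $r\le\ln\lambda$ and $q=\lceil2r^2\ln\lambda\rceil$ satisfies $2q+1\le d$. Divide the classes into $r$ {\em bands}, each of at most $\lceil(J+1)/r\rceil$ consecutive classes. Weights in one band differ by a factor of at most $\Delta=2^{\lceil(J+1)/r\rceil}$, and $m^{1/r}\le\Delta\le8m^{1/r}$. Assign disjoint arcs of $\lfloor n/r\rfloor$ bins to the bands.

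At most $\alpha r$ chains are longer than $n/r$, and we place them arbitrarily. Every other chain forms two batches of $q$ choices and keeps one further choice in reserve. The chain is {\em regular} if both batches contain a bin of the arc of its band. It then takes the first such bin from each batch and is placed by $\GC[2]$, counting only the regular chains of its band. Otherwise it is {\em irregular} and uses the reserved choice.

A chain is irregular with probability at most $2(1-1/(2r))^q\le2\lambda^{-r}$. As in Lemma~\ref{crude}, a window of length $L_0$ meets at least $h$ irregular chains with probability at most $(4a\lambda^{-r})^h$. Thus the irregular chains contribute $O(\Lambda/r)$ to the maximum load, w.h.p.

Condition on the set of regular chains and fix a band. Heights and $B_h$ now refer to the regular chains of this band. Their choices are independent and uniform in the arc, so each bin has probability at most $2r/n$. At its first choice, a chain is covered by at most $\Delta$ windows whose length is the least $L_j$ of the band. The proof of Lemma~\ref{crude}, with $y=\sqrt\lambda$, gives
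\[
\E B_h\le a\Delta\frac{(8ra)^h}{h!}\le a\Delta\,e^{8ra\sqrt\lambda}\lambda^{-h/2}.
\]
This is at most $\Delta^{-5}$ for $h=h_0=\lceil13\Lambda/r\rceil$.

If the earlier chains of height greater than $h$ have weight $B$, they meet at most $2\Delta Bn$ positions of the next chain. Its height then exceeds $h+1$ with probability at most $(4r\Delta B)^2$. Put $\beta_i=2^{-i}\Delta^{-3-2^i}$. As in Lemma~\ref{layers}, the probability that $B_{h_0+i}>\beta_i$ for some $i$ is at most
\[
\frac1\Delta+\sum_{i\ge0}\frac{a(4r\Delta\beta_i)^2}{\beta_{i+1}}=O(r^2/\Delta)=o(1/r).
\]
For $i=\lceil\log_2r\rceil$ we have $\beta_i<1/m$. So, w.h.p., every band has maximum load at most $h_0+\lceil\log_2r\rceil$. No regular chain is longer than an arc, so a bin receives regular chains from at most two bands. The maximum load is therefore $O(\Lambda/r+r)=o(\Lambda)$, w.h.p.
\proofend

\section{Lower Bounds}\label{lower}

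Our constructions use nested families of windows, which we call {\em cells}. A cell is {\em covered} by a set of placed chains if one of them contains all its bins. The first lemma holds even if all the choices are known in advance.

\begin{lemma}\label{hit}
Fix $M$ groups of $r$ cells each, where all cells are disjoint and have length $w$. Consider $N$ chains of length at least $2w$, and integers $1\le b\le M$ and $0\le f\le r/2$. Except with probability at most
\[
2^M\binom rf^{b}\exp\Big(-N\Big(\frac{brw}{2n}\Big)^d\Big),
\]
in every allocation of these chains, fewer than $b$ groups have at most $f$ covered cells.
\end{lemma}
\proofstart
A chain covers the cell starting at $x$ if its header lies in $\{x-w+1,\ldots,x\}$. These sets of header positions are disjoint for disjoint cells.

Suppose the conclusion fails. Then we can select $b$ groups, and $f$ cells in each, so that the other cells of these groups are uncovered. There are at most $2^M\binom rf^b$ selections. Each leaves at least $br/2$ cells, with at least $brw/2$ header positions, and no chain can have all its choices among these positions. For a fixed selection, this has probability at most $\exp(-N(brw/(2n))^d)$.
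\proofend

\subsection{Online Rules}

Let $k,s\ge1$ and $R\ge2$ be integers with $R^k\le m$ and $ks\le\lambda$. For $0\le j\le k$, put $w_j=R^j\lfloor n/R^k\rfloor$. Then $n/2\le w_k\le n$. The cells of {\em level} $j$ are obtained by cutting the first $w_k$ bins into $R^{k-j}$ windows of length $w_j$.

Call an order of the chains {\em $\eta$-rich} if it can be cut into $ks$ consecutive phases with the following property. The first $s$ phases belong to level $0$, the next $s$ to level $1$, and so on. Each phase of level $j$ contains at least $\eta R^{k-j}$ chains of length at least $2w_j$.

\begin{lemma}\label{ladder}
Let $0<\delta<1$ and $r_0=\lceil\delta R\rceil$. Suppose that the positive integers $r_1,\ldots,r_s$ satisfy
\begin{equation}\label{cond}
r_{i+1}-1\le\frac{r_i}2
\qquad\text{and}\qquad
\eta R\Big(\frac{\delta r_i}{4sR}\Big)^d\ge(r_{i+1}-1)\ln R+3\ln\lambda
\end{equation}
for $0\le i<s$. Then, on an $\eta$-rich order, every online rule has maximum load at least $(1-\delta)^2ks$ with probability at least $1-2/\lambda^2$.
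\end{lemma}
\proofstart
The {\em peak} of a cell is the maximum load of its bins. Let $P_0=0$. For $j\ge1$, let $P_j$ be the average peak of the cells of level $j$ when the phases of level $j-1$ end. We show that $P_{j+1}\ge P_j+(1-\delta)^2s$, except with probability at most $2s/\lambda^3$. Summing over $j<k$ then proves the lemma.

Regard each of the $M=R^{k-j-1}$ cells of level $j+1$ as a group of $R$ cells of level $j$. When level $j$ begins, call every group {\em active}, and mark its $r_0$ cells with the highest peaks. After $i$ phases, each active group will have $r_i$ marked cells. If the chains of the next phase cover at least $r_{i+1}$ of them, keep the marks on $r_{i+1}$ covered cells and erase the others. Otherwise the group becomes inactive.

Let $b=\lceil\delta M/s\rceil$. We bound the probability that at least $b$ groups become inactive in this phase, and may assume that at least $b$ are active. The choices in the phase are independent of the marks at its start. We apply Lemma~\ref{hit} to the marked cells, with $f=r_{i+1}-1$ and $N\ge\eta RM$. Since $MRw_j=w_k\ge n/2$, we have $br_iw_j/(2n)\ge\delta r_i/(4sR)$. By~\eqref{cond}, the probability is at most
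\[
2^MR^{fM}\exp\Big(-\eta RM\Big(\frac{\delta r_i}{4sR}\Big)^d\Big)\le(2\lambda^{-3})^M\le2\lambda^{-3}.
\]
Note that $s(b-1)<\delta M$. So, except with probability at most $2s/\lambda^3$, at least $(1-\delta)M$ groups stay active through all $s$ phases.

Consider a group at the start of level $j$. Among the peaks of its $R$ cells, let $V$ be the largest, $v$ the $r_0$-th largest, and $\bar v$ the average. Fewer than $\delta R$ peaks exceed $v$, so $\bar v\le\delta V+(1-\delta)v$. At the end of the level, the peak of the group is at least $V\ge\bar v$. If the group is still active, one of its initially marked cells has been covered in every phase. Its peak is then at least
\[
\max\{V,v+s\}\ge\delta V+(1-\delta)(v+s)\ge\bar v+(1-\delta)s .
\]
Averaging over the groups gives $P_{j+1}\ge P_j+(1-\delta)^2s$.
\proofend

\paragraph{The instance.}
For $0\le j<k$, take $\lfloor R^{k-j}/(4k)\rfloor$ chains of length $2w_j$. There are at most $m$ chains, of $k$ distinct lengths and total length at most $n$. Assume that $R\ge8ks$, so that there are at least $R^{k-j}/(8k)\ge s$ chains of length $2w_j$.
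\begin{itemize}
\item[(a)] The order of non-decreasing length is $\eta$-rich with $\eta=1/(16ks)$. To see this, cut the chains of each length into $s$ nearly equal parts.

\item[(b)] If $R\ge k^2s(\ln\lambda)^2$, the random order is $\eta$-rich with $\eta=1/(16k^2s)$, w.h.p. To see this, generate the order from independent uniform arrival times in $[0,1]$, and cut $[0,1]$ into $ks$ equal phases. The number of chains of length $2w_j$ in a phase is binomial, with mean at least $2\eta R^{k-j}\ge(\ln\lambda)^2/8$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-(\ln\lambda)^2/64)$. There are at most $\lambda$ phases.
\end{itemize}
As the order is independent of the choices, we may condition on it before applying Lemma~\ref{ladder}.

\paragraph{Proof of Theorems~\ref{random}(2), \ref{short}(2) and~\ref{many}(2).}
Let $\gamma=1$ for the order of non-decreasing length, and $\gamma=2$ for the random order. Take $s=r_1=1$ and
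\begin{equation}\label{param}
R=\left\lceil\lambda^\gamma(4/\delta^2)^d(\ln\lambda)^2\right\rceil,\qquad k=\lfloor\lambda/\ln R\rfloor .
\end{equation}
By (a) or (b), w.h.p.\ the order is $\eta$-rich with $\eta=1/(16\lambda^\gamma)$. Condition~\eqref{cond} holds, because
\[
\eta R(\delta^2/4)^d\ge(\ln\lambda)^2/16\ge3\ln\lambda .
\]
If $d=o(\ln\lambda)$, choose $\delta=d/\ln\lambda=o(1)$. Then $d\ln(4/\delta^2)=\delta\ln(4/\delta^2)\ln\lambda=o(\ln\lambda)$, and so $\ln R=(\gamma+o(1))\ln\lambda$. By Lemma~\ref{ladder}, the maximum load is at least $(1-\delta)^2k=(1/\gamma-o(1))\Lambda$, w.h.p.

If $d=O(\ln\lambda)$, choose $\delta=1/2$. Then $\ln R=O(\ln\lambda)$, and the maximum load is at least $k/4=\Omega(\Lambda)$, w.h.p.
\proofend

\paragraph{Proof of Corollary~\ref{pareto}.}
We have $\E\ell\le1+\ln n$ and $\E\ell^2\le2n$. By Chebyshev's inequality, the total length is at most $2n$, w.h.p. Given the multiset of lengths, their order is uniformly random. So Theorem~\ref{random}(1) applies with $\alpha=2$.

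For the lower bound, use~\eqref{param} with $\gamma=2$ and $\delta=d/\ln\lambda$. Cut the sequence into $k$ phases of at least $\lfloor m/k\rfloor$ chains each. In the phase of level $j$, the number of chains of length at least $2w_j$ is binomial, with mean at least
\[
\frac{\lfloor m/k\rfloor}{2w_j}\ge\frac{\lfloor m/k\rfloor R^{k-j}}{2n}\ge\frac{R^{k-j}}{8\lambda^2}.
\]
As in (b), w.h.p.\ the order is $\eta$-rich with $\eta=1/(16\lambda^2)$. Lemma~\ref{ladder} applies as before.
\proofend

\paragraph{Proof of Theorem~\ref{few}(2).}
Take
\[
k=K,\qquad R=\lfloor m^{1/K}\rfloor,\qquad s=\Big\lfloor\log_d\frac{\Lambda}{16K}\Big\rfloor,\qquad\delta=\frac1{\ln\lambda}.
\]
Then $s\to\infty$, $ks\le\Lambda\le\lambda$, and $R\ge\lambda^{\Lambda/(2K)}\ge\lambda^{8d^s}$. By (a) or (b), w.h.p.\ the order is $\eta$-rich with $\eta=\lambda^{-3}$.

Let $g_i=8d^i-7$, so that $g_0=1$ and $g_{i+1}\ge dg_i+d+5$. Put $r_i=\lceil R\lambda^{-g_i}\rceil$ for $1\le i\le s$. We have $r_i\ge R\lambda^{-g_i}\ge1$ for all $0\le i\le s$, and the first part of~\eqref{cond} follows. Since $\delta/(4s)\ge1/\lambda$ and $\ln R\le\lambda$,
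\[
\eta R\Big(\frac{\delta r_i}{4sR}\Big)^d\ge R\lambda^{-3-d-dg_i}\ge\lambda^2\cdot R\lambda^{-g_{i+1}}\ge(r_{i+1}-1)\ln R+3\ln\lambda .
\]
By Lemma~\ref{ladder}, the maximum load is at least $(1-\delta)^2Ks=(1-o(1))K\log_d(\Lambda/K)$, w.h.p.
\proofend

\subsection{Offline Allocations}

It remains to prove Theorem~\ref{long}(2). We now work from long chains to short ones. Each length has so many more chains than the previous one that we can take a union bound over all sets of cells that the longer chains might cover.

Choose an integer $c=c(d)\ge1$ such that $2^{(c-1)h-2d-1}\ge2cd^h+3$ for all $h\ge1$. Let $g_0=0$ and $g_h=dg_{h-1}+ch$. Then $g_h\le cd^h\sum_{i\ge1}id^{-i}\le2cd^h$. Let $H$ be the largest integer with $4^{g_H}\le\sqrt m$, so that $H\ge\log_d\lambda-O(1)$. For $0\le h\le H$, put
\[
D_h=\lfloor\sqrt m\rfloor\,4^{g_h},\qquad f_h=D_h2^{-g_h},\qquad w_h=\Big\lfloor\frac n{D_H}\Big\rfloor\frac{D_H}{D_h}.
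\]
The product $D_hw_h$ does not depend on $h$ and lies between $n/2$ and $n$. In this subsection, the cells of level $h$ are obtained by cutting the first $D_hw_h$ bins into $D_h$ windows of length $w_h$. For $1\le h\le H$, batch $h$ consists of $D_h/2^{h+1}$ chains of length $2w_h$. Altogether there are at most $m$ chains, of total length at most $n$.

Let $G$ be a set of $f_{h-1}$ cells of level $h-1$. It contains $r=D_h2^{-g_{h-1}}\ge2f_h$ cells of level $h$. Apply Lemma~\ref{hit} to these cells and to batch $h$, with $M=b=1$ and $f=f_h$. We have
\[
\binom r{f_h}\le(e2^{g_h})^{f_h}\le e^{(g_h+1)f_h}
\]
and
\[
\frac{D_h}{2^{h+1}}\Big(\frac{rw_h}{2n}\Big)^d\ge f_h\,2^{g_h-h-1-dg_{h-1}-2d}=f_h\,2^{(c-1)h-2d-1}\ge(g_h+3)f_h .
\]
So the failure probability is at most $2e^{-2f_h}$. There are at most $2^{D_{h-1}}$ sets $G$, and $f_h\ge2D_{h-1}$. The probability of a failure for some $h$ and some $G$ is therefore at most $\sum_he^{-f_h}=o(1)$.

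Suppose that there is no failure, and fix any allocation. Start with the $f_0=D_0$ cells of level $0$. By induction on $h$, there are $f_h$ cells of level $h$ that are covered by each of the batches $1,\ldots,h$. Hence the maximum load is at least $H\ge\ln\ln m/\ln d-O(1)$.
\proofend

\section{Conclusions and Open Problems}

For chains of arbitrary lengths with total length $O(n)$, and constant $d\ge2$, the value of $d$ choices in the worst case depends on the order of arrival. They reduce the maximum load exponentially if the longest chains come first, by a factor of two in random order, and not at all to first order if the shortest come first. In each of the three cases, the worst-case load of $\GC[d]$ is asymptotically optimal.

Several questions remain open. Theorem~\ref{few} uses a rule that keeps the lengths apart. We do not know whether $\GC[d]$ itself has maximum load $O(\ln\ln m)$ when just two lengths are interleaved. For $d$ much larger than $\ln\ln m$, Theorem~\ref{many} shows that the optimal online load is $o(\Lambda)$, but does not determine its order. Finally, one may ask the same questions for rectangles of different shapes on a torus. Shapes are only partially ordered by containment, so there is no obvious counterpart of placing the longest chains first.

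\end{document}
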